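# How Many Variables Can MCS-Preserving Preprocessing for MaxSAT Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT preprocessing is applied to MaxSAT by labelling the soft clauses and transforming the labelled formula so that its minimal correction sets (MCSes) are preserved. Labels make variable elimination expensive, and we ask whether a better MCS-preserving technique could avoid the expense. We answer this without complexity assumptions. For 2-CNF formulas with $n$ variables and every $1\le k\le n$, the worst-case number of labelled clauses needed to remove $k$ variables is $n^{\Theta(1+k/\log(2n/k))}$. For formulas with polynomially many clauses of any width, $O(\log n)$ variables can always be removed at polynomial cost, and in the worst case no more. The upper bounds come from a re-encoding based on Hamming codes. It goes beyond labelled variable elimination, subsumption elimination and self-subsuming resolution, which on some 3-CNF formulas remove only $O(1)$ variables at polynomial cost. Furthermore, for every $\varepsilon>0$ there are formulas with a bounded number of occurrences per variable from which removing $\varepsilon n$ variables requires exponentially many clauses. Techniques that use the weights to discard MCSes are outside the scope of the lower bounds.

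## 1 Introduction

Variable elimination is a central part of SAT preprocessing [10]. Belov, Morgado and Marques-Silva [5] made it available for Maximum Satisfiability (MaxSAT) through labelled CNF (LCNF) formulas [3,4]. They proved that the labelled versions of variable elimination, subsumption elimination and self-subsuming resolution preserve all minimal correction sets (MCSes), as do monotone clause elimination procedures. Their approach underlies later preprocessors such as MaxPre [13].

Labels have a price, which is pointed out in [5, Sect. 3.2]. Copies of a clause with different label-sets cannot be merged, so fewer variables can be eliminated within a given budget of clauses. We are interested in whether this price is due to the particular rules or to the preservation of MCSes itself. We therefore allow *any* MCS-preserving transformation, with fresh variables and unlimited running time, and ask how many clauses it needs to lower the number of variables from $n$ to $n-k$.

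Earlier limits on preprocessing concern other quantities, such as the number of iterations of core-guided solvers [7] or, under complexity assumptions, the size of kernels [20]. Closer to our question is the work on CNF encodings, since an LCNF formula encodes a monotone function of its labels, with its variables as auxiliary variables. Krapivin, Przybocki and Subercaseaux [14] study encodings with unlimited auxiliary variables. Emdin et al. [11] relate encodings with few auxiliary variables to depth-3 circuits, and show that parity on $N$ bits with $t$ auxiliary variables needs $\Omega(2^{N/(t+1)}/N)$ clauses. Halving $t$ roughly squares such a bound, so it cannot exclude the removal of half of the variables at polynomial cost. Strongly exponential monotone lower bounds [19] show that linearly many variables can be necessary, but do not control the constant. To our knowledge, no earlier bound shows that almost every variable has to stay.

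This paper has three contributions. First, we give an explicit Horn 2-CNF formula from which no MCS-preserving technique can remove $k$ variables with fewer than $2^k-1$ clauses (Theorem 1). The argument extends to a 3-CNF formula on which even $2^n$ clauses buy only $O(n^{1/3}\log n)$ variables (Theorem 2), and to formulas with bounded occurrences (Theorem 3).

Second, we give an MCS-preserving re-encoding that matches our lower bound for 2-CNF formulas, for every $k$, up to a constant factor in the exponent (Theorem 4).

Third, for every constant $c$, we remove $c\log n$ variables in polynomial time from any formula with polynomially many clauses (Theorem 5). By Theorem 1 this is optimal, whereas the rules of [5] remove only $O(1)$ variables at polynomial cost in the worst case (Proposition 2).

## 2 Preliminaries

A clause is a set of literals with no complementary pair, and a CNF formula is a finite set of clauses. In a *$w$-CNF* formula each clause has at most $w$ literals. Distance between assignments is Hamming distance, and $\log$ is to base 2. Throughout, $1\le k\le n$ are integers and
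$$\lambda=\log(2n/k)\ge 1 .$$

**Labelled CNFs.** We use the framework of [3,4,5]. A *labelled clause* $C^L$ is a clause $C$ with a finite set $L$ of labels. An *LCNF formula* $\Phi$ is a finite set of labelled clauses, and its size $|\Phi|$ is their number. Its variables and labels form the sets $Var(\Phi)$ and $Lbls(\Phi)$. Satisfiability ignores the labels. A set $M$ of labels induces the subformula $\Phi|_M=\{C^L\in\Phi : L\subseteq M\}$.

An *MUS* of $\Phi$ is an inclusion-minimal $M$ for which $\Phi|_M$ is unsatisfiable. An *MCS* is an inclusion-minimal $R$ for which $\Phi|_{Lbls(\Phi)\setminus R}$ is satisfiable. If the labels have positive integer weights, the *optimum cost* is the least weight of an MCS. A *MaxSAT solution* is a model of $\Phi|_{Lbls(\Phi)\setminus R}$ for a cheapest MCS $R$.

A MaxSAT instance $F$ is represented by the LCNF formula $\Phi_F$, in which hard clauses have no labels and each soft clause has one private label. In our lower bounds all clauses are soft. We then use each clause as its own label and write $F$ for $\Phi_F$.

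**Preprocessing for LCNFs.** The following three rules are used in [5].

- *Variable elimination* replaces the clauses that contain $x$ or $\neg x$ by all non-tautological resolvents $(A\lor B)^{L_1\cup L_2}$ of pairs $(x\lor A)^{L_1}$, $(\neg x\lor B)^{L_2}$.
- *Subsumption elimination* deletes $C_2^{L_2}$ in the presence of $C_1^{L_1}$ with $C_1\subset C_2$ and $L_1\subseteq L_2$.
- *Self-subsuming resolution* replaces $(\neg l\lor B)^{L_2}$ by $B^{L_2}$ in the presence of $(l\lor A)^{L_1}$ with $A\subset B$ and $L_1\subseteq L_2$.

A technique is *sound for MaxSAT* if a solution of its input can be computed in polynomial time from that input and any solution of its output.

**Shattered sets.** A set $A\subseteq\{0,1\}^V$ *shatters* $X\subseteq V$ if every assignment to $X$ extends to a member of $A$. Subsets of shattered sets are shattered. We need Pajor's form of the Sauer–Shelah lemma.

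**Lemma 1 ([17], see also [1]).** *Every $A\subseteq\{0,1\}^V$ shatters at least $|A|$ subsets of $V$.*

## 3 Limits of MCS-preserving preprocessing

**Definition 1.** LCNF formulas $\Phi$ and $\Psi$ are *MCS-equivalent* if, for every set $M$ of labels, $\Phi|_M$ is satisfiable exactly when $\Psi|_M$ is. For $\Phi$ with $n$ variables, $s(\Phi,k)$ is the least size of an MCS-equivalent formula with at most $n-k$ variables.

The variables of $\Psi$ need not be related to those of $\Phi$, and its clauses and label-sets may have any length. The value $s(\Phi,k)$ is finite, since we may take one empty clause for each MUS, labelled by that MUS.

The following routine observation explains the name. It also shows that the definition covers every transformation of LCNF formulas that neither reads nor changes the weights and always keeps the optimum cost.

**Proposition 1.** *Let $\Phi|_\emptyset$ and $\Psi|_\emptyset$ be satisfiable. The following are equivalent: (i) $\Phi$ and $\Psi$ are MCS-equivalent; (ii) they have the same MCSes; (iii) they have the same optimum cost under every weighting of the labels.*

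*Proof.* Let $\Lambda=Lbls(\Phi)\cup Lbls(\Psi)$. The sets $R\subseteq\Lambda$ with $\Phi|_{\Lambda\setminus R}$ satisfiable are the supersets of the MCSes of $\Phi$, and likewise for $\Psi$. Hence (i) and (ii) are equivalent, and they imply (iii). Conversely, give weight 1 to the labels in $R$ and weight $|\Lambda|+1$ to the others. For either formula, $R$ contains an MCS exactly when the optimum cost is at most $|\Lambda|$. ∎

**Example 1.** Let $H_n$ consist of the $n^2+n$ clauses $(x)$, $(\neg x)$ and $(\neg x\lor x')$, for distinct $x,x'$ among $n$ variables. Without labels, unit propagation refutes $H_n$ at once. With weights, its MaxSAT problem is a minimum $s$–$t$ cut problem. Every sequence of $p\ge1$ distinct variables gives an MUS of $H_n$, the *chain*
$$(x_1),\ (\neg x_1\lor x_2),\ \dots,\ (\neg x_{p-1}\lor x_p),\ (\neg x_p).$$
Different sequences give different chains.

We also use the formula $K_n^w$ of all non-empty clauses with at most $w$ literals over $n$ variables. Every clause of $H_n$ or $K^w_n$ forms an MUS together with the unit clauses that negate its literals. Thus MUS-preserving clause elimination leaves these formulas unchanged.

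### 3.1 Resolution and subsumption

Call $\Psi$ a *projection* of $\Phi$ if $Var(\Psi)\subseteq Var(\Phi)$ and, for every $M$, an assignment to $Var(\Psi)$ satisfies $\Psi|_M$ exactly when it extends to a model of $\Phi|_M$.

Any sequence of the three rules of Section 2 produces a projection. Indeed, variable elimination commutes with passing to $\Phi|_M$, and acts there as existential quantification. The other two rules keep each $\Phi|_M$ logically equivalent.

**Proposition 2.** *A projection with at most $n-k$ variables has at least $k!$ clauses in the case of $H_n$, and at least $(n/e)^k$ clauses in the case of $K_n^3$.*

*Proof.* Let $\Psi$ be the projection, let $u\ge k$ be the number of missing variables, and let $y$ set all of $Var(\Psi)$ to 0. Take a chain on $k$ missing variables. In the case of $K_n^3$, add to each of its clauses at most one positive literal over $Var(\Psi)$. Call the result $M$.

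The assignment $y$ extends to a model of every proper subset of $M$, but not to a model of $M$. So $y$ falsifies some $C^L\in\Psi$ with $L\subseteq M$, and necessarily $L=M$. Different sets $M$ therefore need different clauses. There are at least $k!$ of them for $H_n$. For $K_n^3$ there are
$$\frac{u!}{(u-k)!}\,(n-u+1)^{k+1}\ \ge\ \Big(\frac{u(n-u+1)}{e}\Big)^k\ \ge\ (n/e)^k,$$
where we used $u!/(u-k)!\ge (u!)^{k/u}\ge(u/e)^k$. ∎

### 3.2 Arbitrary techniques

In a general MCS-equivalent formula there is no set of missing variables. We show that shattered sets can take its place. Choosing a large set accepted by one CNF and finding a shattered set in it is a known strategy for depth-3 circuits of bounded bottom fan-in [12,18]. Here no width bound is available, and we shatter the variables of the original formula, which are not inputs of the encoded function.

**Proposition 3.** *Let $F$ be a CNF formula on a set $V$ of $n$ variables, with all clauses soft. Let $\Psi$ be MCS-equivalent to $F$ and have at most $n-k$ variables. There is a family $\mathcal S$ of subsets of $V$, closed under taking subsets, such that:*

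1. *$|\mathcal S|\ge 2^k$;*
2. *some member of $\mathcal S$ has more than $k/(5\lambda)$ elements;*
3. *every MUS $M$ of $F$ with $Var(M)\in\mathcal S$ is the label-set of a clause of $\Psi$.*

*Proof.* For $\alpha\in\{0,1\}^V$, let $F_\alpha$ be the set of clauses of $F$ that $\alpha$ satisfies. By equivalence, $\Psi|_{F_\alpha}$ has a model $y_\alpha\in\{0,1\}^{Var(\Psi)}$. By the pigeonhole principle there is a $y$ for which $A=\{\alpha: y_\alpha=y\}$ has at least $2^k$ members. Let $\mathcal S$ be the family of sets shattered by $A$. Lemma 1 gives (1).

For (2), let $d\ge1$ be the largest size of a member of $\mathcal S$. Then $2^k\le\sum_{i\le d}\binom ni\le(en/d)^d$. The function $t\log(en/t)$ increases on $(0,n]$. At $t=k/(5\lambda)$ its value is
$$\frac{k}{5\lambda}\Big(\log\frac{5e}{2}+\log\lambda+\lambda\Big)<\frac{k}{5\lambda}(3+2\lambda)\le k .$$
Hence $d>k/(5\lambda)$.

For (3), note that $\Psi|_M$ is unsatisfiable, so $y$ falsifies some $C^L\in\Psi$ with $L\subseteq M$. Suppose that $L\ne M$. Since $M$ is an MUS, some assignment to $Var(M)$ satisfies all clauses in $L$. Since $Var(M)$ is shattered, this assignment extends to some $\alpha\in A$. Then $L\subseteq F_\alpha$, so $C^L$ belongs to $\Psi|_{F_\alpha}$ and is satisfied by $y_\alpha=y$. This is a contradiction, and so $L=M$. ∎

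**Theorem 1.** *For all $1\le k\le n$ we have $s(H_n,k)\ge 2^k-1$. If $n$ exceeds an absolute constant, then also*
$$s(H_n,k)\ge\max\{n,\ n^{k/(15\lambda)}\}.$$

*Proof.* Let $\Psi$ attain $s(H_n,k)$, and take $\mathcal S$ from Proposition 3. Each non-empty $X\in\mathcal S$ is the variable set of $|X|!$ chains. Therefore
$$|\Psi|\ \ge\sum_{\emptyset\ne X\in\mathcal S}|X|!\ \ge\ 2^k-1. \tag{3.1}$$

Next, distinct MUSes $M,M'$ induce distinct subformulas of $\Psi$. Otherwise both subformulas would equal $\Psi|_{M\cap M'}$, which is satisfiable. So $2^{|\Psi|}\ge n!$, which gives $|\Psi|\ge n$ for $n\ge4$.

If $k\le\sqrt n$, then $\lambda\ge\frac12\log n$, and $n^{k/\lambda}\le4^k\le(|\Psi|+1)^2\le|\Psi|^4$. If $k>\sqrt n$, take a member of $\mathcal S$ of size $d>k/(5\lambda)$. For large $n$ we have $d/e\ge n^{1/3}$, and (3.1) gives $|\Psi|\ge d!\ge(d/e)^d\ge n^{k/(15\lambda)}$. ∎

With wider clauses, a single shattered set supports many more MUSes. That minimally unsatisfiable $w$-CNF formulas on $d$ variables can have $\Omega(d^w)$ clauses for $w\ge3$ is due to Lee [15]. We need exponentially many such formulas, and construct them directly.

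**Theorem 2.** *Let $w\ge3$ and $q=\lfloor k/(5(2w+1)\lambda)\rfloor$. Then $s(K_n^w,k)\ge2^{q^w}$.*

*Proof.* We may assume $q\ge1$. By Proposition 3, it suffices to find $2^{q^w}$ MUSes within any given $(2w+1)q$ variables. Name these variables $x_{i,a}$, $u_{i,a}$ and $x'_a$, for $1\le i\le w$ and $1\le a\le q$. Let $P$ contain, for every $i$, the clauses
$$(u_{i,1}),\qquad(\neg u_{i,a}\lor x_{i,a}\lor u_{i,a+1})\ \text{ for }a<q,\qquad(\neg u_{i,q}\lor x_{i,q}),$$
and, for every $a$, the clause $(\neg x_{1,a}\lor x'_a)$. For each tuple $(a_1,\dots,a_w)$, select either $(\neg x_{1,a_1}\lor\dots\lor\neg x_{w,a_w})$ or the same clause with $x'_{a_1}$ in place of $x_{1,a_1}$. Let $G$ consist of $P$ and the selected clauses.

Every model of $P$ makes $x_{1,a_1},\dots,x_{w,a_w}$ and $x'_{a_1}$ true for some tuple, so $G$ is unsatisfiable. Given a tuple, set exactly these variables and the $u_{i,a}$ with $a\le a_i$ to true. The only clause of $G$ that this falsifies is the one selected for the tuple. So every MUS of $G$ contains all selected clauses, and the $2^{q^w}$ selections yield distinct MUSes. ∎

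In particular, $s(K_n^3,k)\le2^n$ forces $k=O(n^{1/3}\log n)$.

### 3.3 Formulas with bounded occurrences

Suppose that each variable of a 2-CNF formula occurs in at most $\Delta$ clauses. Then there are at least $n/(\Delta+1)$ variables of which no two share a clause. Eliminating them adds at most $n\Delta^2/4$ clauses. We show that in the worst case no MCS-preserving technique with subexponential output improves this fraction by more than a factor $O(\log^2\Delta)$.

**Theorem 3.** *There is an absolute constant $\kappa$ such that, for all sufficiently large $\Delta$ and all $n\ge\Delta$, some $F\subseteq H_n$ has $n$ variables, each occurring in at most $\Delta$ clauses, and satisfies*
$$s(F,k)+1\ \ge\ 2^{\,k-\kappa n(\log^2\Delta)/\Delta}\qquad\text{for all }1\le k\le n.$$

*Proof.* Put $D=\lfloor(\Delta-2)/4\rfloor$ and $b=\lceil2n\ln D/D\rceil$. For large $\Delta$ we have $2b\le n$ and $en/b<D$.

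Take $D$ independent random permutations of the variables, and join each variable to its images, ignoring loops. The resulting graph has maximum degree at most $2D$. Two fixed disjoint sets of size $b$ have no edge between them with probability at most $(1-b/n)^{bD}\le D^{-2b}$. There are at most $(en/b)^{2b}<D^{2b}$ such pairs. So we can fix an outcome $\Gamma$ in which any two disjoint sets of size $b$ are joined by an edge. Let $F$ contain all $2n$ unit clauses and both implications along each edge of $\Gamma$. Each variable occurs at most $4D+2\le\Delta$ times.

Every vertex set $X$ contains a path of $\Gamma$, possibly empty, that misses fewer than $2b$ of its vertices. This follows from the depth-first search argument of [6]. In a depth-first search of $\Gamma[X]$, each step lowers the number of unvisited vertices minus the number of finished vertices by one, so at some moment the two numbers are equal. No edge joins these two sets, so each has fewer than $b$ members. The remaining vertices are on the stack and form a path.

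Now let $\Psi$ attain $s(F,k)$, and take $\mathcal S$ from Proposition 3. Each member of $\mathcal S$ consists of the vertex set of a path, which is itself in $\mathcal S$, and fewer than $2b$ further vertices. Each non-empty path gives a chain in $F$. So at most $|\Psi|+1$ members of $\mathcal S$ are vertex sets of paths, and
$$2^k\le(|\Psi|+1)\sum_{i\le2b}\binom ni\le(|\Psi|+1)\,D^{2b}.$$
Finally, $2b\log D=O(n(\log^2\Delta)/\Delta)$. ∎

Thus for every $0<\varepsilon\le 1$ there is a $\Delta$ for which removing $\varepsilon n$ variables from these formulas requires at least $2^{\varepsilon n/2}-1$ clauses.

## 4 Removing variables by re-encoding

After variable elimination, one assignment to the remaining variables stands for a subcube of the original assignments. A subcube shatters a large set, which is expensive by Proposition 3. We let an assignment stand for a Hamming ball instead, since a ball of small radius shatters only small sets. Covering the assignments by balls and searching each ball is the idea of the SAT algorithm of Dantsin et al. [9]. Our task is to express the search by few labelled clauses, for all induced subformulas at once.

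### 4.1 The construction

Let $V$ be a set of $n$ variables, let $r,j\ge1$, and let $X\subseteq V$ consist of $r$ disjoint blocks of $2^j-1$ variables. We use the cyclic Hamming code [16] on each block.

Fix a primitive polynomial $g(\xi)$ of degree $j$ over $\mathbb F_2$, so that $1,\xi,\dots,\xi^{2^j-2}$ represent all non-zero residues modulo $g$. Read an assignment to a block as a polynomial of degree below $2^j-1$. By changing at most one coefficient we can turn it into a product $z(\xi)g(\xi)$, where $z$ has $2^j-1-j$ coefficients.

Let $Z$ be a set of fresh variables for these coefficients, in all blocks, and put $Y=(V\setminus X)\cup Z$. Then $|Y|=n-rj$. For $y\in\{0,1\}^Y$, let $\gamma(y)\in\{0,1\}^X$ be given by the $r$ products $zg$. Let $B(y)$ be the set of assignments to $V$ that agree with $y$ on $V\setminus X$ and are within distance $r$ of $\gamma(y)$ on $X$. We have two properties:

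- (p1) every assignment to $V$ lies in some $B(y)$;
- (p2) each coordinate of $\gamma(y)$ depends on at most $j+1$ variables, all in $Z$, because $g$ has at most $j+1$ terms.

Say that a formula over $X$ is *$r$-refuted at* $\gamma\in\{0,1\}^X$ if it has no model within distance $r$ of $\gamma$.

**Definition 2.** An integer $h$ is a *witness bound* for $(X,w,r)$ if every unsatisfiable $w$-CNF formula over $X$ has, for every $\gamma$, a subformula of at most $h$ clauses that is $r$-refuted at $\gamma$.

The search tree of [9] gives the witness bound $(w+1)^r$, in a slightly stronger form.

**Lemma 2.** *If a $w$-CNF formula $G$ is $r$-refuted at $\gamma$, then so is a subformula of at most $(w+1)^r$ clauses.*

*Proof.* Some $C\in G$ is falsified by $\gamma$. For $r=0$ take $\{C\}$. Otherwise, $G$ is $(r-1)$-refuted at each assignment obtained from $\gamma$ by flipping one variable of $C$. Every model of $C$ within distance $r$ of $\gamma$ is within distance $r-1$ of one of these assignments. So we may take $C$ and the subformulas given for them by induction, at most $1+w(w+1)^{r-1}\le(w+1)^r$ clauses in all. ∎

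Now let $\Phi$ be an LCNF formula over $V$, and fix $h$. The *inner part* of a clause consists of its literals over $X$, and the *outer part* of the others.

Consider a non-empty $T\subseteq\Phi$ with $|T|\le h$. Let $Z_T\subseteq Z$ be the set of variables on which $\gamma(y)$ depends at the coordinates in $Var(T)\cap X$. Whether the inner parts of $T$ form a formula that is $r$-refuted at $\gamma(y)$ is determined by the restriction $\beta$ of $y$ to $Z_T$. For each $T$ and each $\beta$ for which this is the case, form the labelled clause
$$\big(\mathrm{out}(T)\lor\neg\beta\big)^{Lbls(T)}. \tag{4.1}$$
Here $\mathrm{out}(T)$ is the disjunction of the outer parts of $T$, and $\neg\beta$ is the clause over $Z_T$ that only $\beta$ falsifies. Let $\mathsf{enc}(\Phi)$ consist of all non-tautological clauses (4.1).

**Example 2.** For $r=1$ and $j=2$, the variables $x_1,x_2,x_3$ are replaced by one variable $z$, and $\gamma=(z,z,z)$. Let $T=\{(x_1)^{\{1\}},(x_2\lor v)^{\{2\}}\}$. Its inner parts have no common model within distance 1 of $(0,0,0)$, which gives the clause $(v\lor z)^{\{1,2\}}$. The new variable acts as the majority of the three old ones.

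**Proposition 4.** *Let $\Phi$ have $m\ge1$ clauses, each with at most $w$ literals over $X$, and let $h$ be a witness bound for $(X,w,r)$. Then $\Psi=\mathsf{enc}(\Phi)$ is MCS-equivalent to $\Phi$, has at most $n-rj$ variables, and satisfies*
$$|\Psi|\le\big(2^{w(j+1)}m\big)^h .$$
*It can be computed in time polynomial in this bound, $n$ and the length of $\Phi$. If $h=(w+1)^r$, then $B(y)$ contains a model of $\Phi|_M$ whenever $y$ satisfies $\Psi|_M$.*

*Proof.* There are at most $m^h$ sets $T$, and $|Z_T|\le hw(j+1)$ by (p2). This gives the size. Each pair $T,\beta$ can be tested by trying all assignments to at most $hw$ variables, and $g$ can be found in time $2^{O(j)}=n^{O(1)}$.

Suppose that $\alpha$ satisfies $\Phi|_M$, and use (p1) to choose $y$ with $\alpha\in B(y)$. Assume that $y$ falsifies a clause (4.1) of $\Psi|_M$. Then $Lbls(T)\subseteq M$, so $\alpha$ satisfies $T$. Since $\alpha$ agrees with $y$ on $V\setminus X$, it falsifies all outer parts of $T$, and hence satisfies all inner parts. But $y$ extends $\beta$, so the inner parts are $r$-refuted at $\gamma(y)$. This contradicts $\alpha\in B(y)$. Thus $y$ satisfies $\Psi|_M$.

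Suppose now that $\Phi|_M$ is unsatisfiable, and take any $y$. Let $G$ consist of the inner parts of those clauses of $\Phi|_M$ whose outer parts $y$ falsifies. Then $G$ is an unsatisfiable $w$-CNF formula over $X$. So some subformula of at most $h$ clauses is $r$-refuted at $\gamma(y)$. For each clause of this subformula choose a labelled clause from which it arose, and call the resulting set $T$. The clause (4.1) for $T$ and $\beta=y|_{Z_T}$ is falsified by $y$ and belongs to $\Psi|_M$. Thus $\Psi|_M$ is unsatisfiable.

For the last claim, suppose that $B(y)$ contains no model of $\Phi|_M$. Then $G$ is $r$-refuted at $\gamma(y)$, and the same argument with Lemma 2 shows that $y$ falsifies $\Psi|_M$. ∎

As a first application, take $j=1$ and $r=k$. There are at most $(2k+1)^w$ clauses with at most $w$ literals over $X$, so this number is a witness bound. For fixed $w$ we obtain $\log s(K_n^w,k)=O(k^w\log n)$. The exponent in Theorem 2 is therefore optimal up to a polylogarithmic factor whenever $q\ge1$.

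### 4.2 Binary clauses

Lemma 2 is exponential in $r$, which is too weak to match Theorem 1. For binary clauses, unsatisfiability gives a linear bound.

**Lemma 3.** *The number $8r+6$ is a witness bound for $(X,2,r)$.*

*Proof.* Fix $\gamma$ and an unsatisfiable 2-CNF formula $G$. We may assume that $G$ does not contain the empty clause. Its implication graph has arcs $\neg l\to l'$ and $\neg l'\to l$ for each clause $(l\lor l')$, where a unit clause is read as $(l\lor l)$. By the criterion of [2], there is a variable $x$ with paths from $x$ to $\neg x$ and from $\neg x$ to $x$. We take both paths to be simple.

Every assignment makes the first literal of one of these paths true. So it suffices to prove the following for a simple path $l_0\to\dots\to l_p=\neg l_0$: there are at most $4r+3$ arcs such that every $\alpha$ satisfying their clauses and $l_0$ has distance greater than $r$ from $\gamma$.

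Put $\sigma_i=1$ if $\gamma$ satisfies $l_i$, and $\sigma_i=-1$ otherwise. Choose $t\in\{1,\dots,p\}$ to maximize $S(t)=\sum_{i<t}\sigma_i$. Let $q=2r+1$, and keep the arcs $l_{i-1}\to l_i$ with $|i-t|\le q$. There are at most $2q+1=4r+3$ of them. Let $\alpha$ be as above. Because of the arc $l_{t-1}\to l_t$, one of two cases holds.

- *$\alpha$ satisfies $l_t$.* Then it satisfies $l_t,\dots,l_{\min(t+q,p)}$. It falsifies $l_p$, so $t+q<p$. From $S(t+q)\le S(t)$ it follows that $\gamma$ falsifies at least $r+1$ of the $q$ literals $l_t,\dots,l_{t+q-1}$.
- *$\alpha$ falsifies $l_{t-1}$.* Then it falsifies $l_{\max(t-q-1,0)},\dots,l_{t-1}$. It satisfies $l_0$, so $t-q>1$. From $S(t-q)\le S(t)$ it follows that $\gamma$ satisfies at least $r+1$ of the $q$ literals $l_{t-q},\dots,l_{t-1}$.

In each case $\alpha$ and $\gamma$ disagree on $r+1$ distinct literals. These literals have the same value under $\alpha$, so their variables are distinct. ∎

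**Theorem 4.** *If $\Phi$ has $n\ge2$ variables and $m$ labelled clauses, each with at most two literals, then $s(\Phi,k)\le(mn)^{O(1+k/\lambda)}$. Consequently, the maximum of $s(F,k)$ over 2-CNF formulas $F$ with $n$ variables is*
$$n^{\Theta\left(1+k/\log(2n/k)\right)},$$
*uniformly for $1\le k\le n$ as $n\to\infty$.*

*Proof.* Put $j=\max\{1,\lfloor\log(n/k)\rfloor\}$ and $r=\lceil k/j\rceil$. Then $rj\ge k$. Since $r\le k$ and $2^j-1\le n/k$, there is a set $X$ of the required size. Also $j\ge\max\{1,\lambda-2\}\ge\lambda/3$, so $r\le1+3k/\lambda$. Proposition 4 and Lemma 3 give
$$s(\Phi,k)\le(4^{j+1}m)^{8r+6}\le(16n^2m)^{8r+6}.$$
A 2-CNF formula has $O(n^2)$ clauses, and Theorem 1 supplies the lower bound. ∎

For fixed $\varepsilon>0$ and $\log n\le k\le n^{1-\varepsilon}$, it follows that $s(H_n,k)=2^{\Theta(k)}$, whereas every projection needs at least $k!$ clauses.

### 4.3 Arbitrary clauses

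To apply Proposition 4 in general, we choose $X$ so that it meets each short clause in few variables. Long clauses are handled by a case distinction, and the cases are joined by selector variables in the standard way (cf. [11, Lemma 4]).

**Theorem 5.** *For all positive integers $a$ and $c$ there is a polynomial-time algorithm that, given an LCNF formula $\Phi$ with $n\ge n_0(a,c)$ variables and at most $n^a$ clauses, computes an MCS-equivalent formula with at most $n-c\log n$ variables. On the formulas $\Phi_F$ of weighted partial MaxSAT instances, the algorithm is sound for MaxSAT.*

*Proof.* Put $p=n^{1/3}$, $r=4c$, $j=\lfloor\log(p/r)\rfloor$ and $w=3a+1$. Then $r(2^j-1)\le p$, and $rj\ge c\log n+1$ for large $n$. Call a clause *long* if it has more than $2p$ literals, and *short* otherwise.

We first choose $X$. Consider the potential $P(X)=\sum p^{|Var(C)\cap X|}$, where the sum is over the short clauses $C^L\in\Phi$. While $|X|\le p$, a uniformly random variable outside $X$ occurs in a given short clause with probability at most $2p/(n-p)\le4/p^2$. Hence some variable can be added to $X$ so that $P$ grows by a factor of at most $1+4/p$. Starting from $\emptyset$, add $r(2^j-1)$ variables greedily. At the end $P(X)\le e^4n^a\le p^{w}$ for large $n$. So every short clause has at most $w$ literals over $X$.

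Next we separate the cases. Let $D_1,\dots,D_u$ be the outer parts of the long clauses. Each has more than $p$ literals. Let $\Phi_0$ result from $\Phi$ by replacing every long clause by its outer part. For $1\le i\le u$, let $\Phi_i$ result from $\Phi$ by substituting the values that falsify $D_i$. Label-sets are kept in both operations. For $i\ge1$, the formula $\Phi_i$ has fewer than $n-p$ variables.

For every $M$, the formula $\Phi|_M$ is satisfiable exactly when one of $\Phi_0|_M,\dots,\Phi_u|_M$ is. Indeed, a model of $\Phi|_M$ either satisfies every $D_i$, and then satisfies $\Phi_0|_M$, or falsifies some $D_i$, and then satisfies $\Phi_i|_M$. Conversely, a model of $\Phi_0|_M$ satisfies $\Phi|_M$, and so does a model of $\Phi_i|_M$ combined with the substituted values.

Every clause of $\Phi_0$ has at most $w$ literals over $X$. Let $\Psi_0=\mathsf{enc}(\Phi_0)$ with $h=(w+1)^r$. Since $w$ and $h$ are constants and $2^j\le n$, Proposition 4 computes $\Psi_0$ in polynomial time. It has at most $n'=n-rj$ variables. If $u=0$, output $\Psi=\Psi_0$.

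Otherwise, let $\ell=\lceil a\log n\rceil$, and note that $n-p\le n'-\ell$ for large $n$. Rename variables so that $\Psi_0$ is over $v_1,\dots,v_{n'}$ and each $\Phi_i$ with $i\ge1$ is over $v_1,\dots,v_{n'-\ell}$. There are $2^\ell\ge u$ clauses $E$ whose variables are exactly $v_{n'-\ell+1},\dots,v_{n'}$. Fix a surjection $E\mapsto i(E)$ onto $\{1,\dots,u\}$. With one more variable $v_0$, output
$$\Psi=\{(v_0\lor C)^L: C^L\in\Psi_0\}\ \cup\ \bigcup_E\{(\neg v_0\lor E\lor C)^L: C^L\in\Phi_{i(E)}\}.$$
Setting $v_0=0$ leaves $\Psi_0$. Setting $v_0=1$ and assigning the last $\ell$ variables leaves $\Phi_{i(E)}$, for the unique falsified $E$. So $\Psi$ is MCS-equivalent to $\Phi$, and it has at most $n'+1\le n-c\log n$ variables.

It remains to prove soundness. Given an assignment $y$ for $\Psi$, we list assignments for $\Phi$ as follows. If $y$ selects $\Psi_0$, list the at most $(n+1)^r$ members of $B(y)$. If $y$ selects $\Phi_i$ with $i\ge1$, list one assignment obtained by undoing the renaming and restoring the substituted values. By Proposition 4 and the case distinction above, the list contains a model of $\Phi|_M$ whenever $y$ satisfies $\Psi|_M$.

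Now let $\Phi=\Phi_F$, and let $y$ be a MaxSAT solution of $\Psi$ for a cheapest MCS $R$. By Proposition 1, $R$ is also a cheapest MCS of $\Phi_F$. The list contains an assignment that satisfies all hard clauses of $F$ and all soft clauses outside $R$. So a cheapest listed assignment that satisfies the hard clauses is a MaxSAT solution of $F$. ∎

Theorems 1 and 5 together give the threshold for polynomial size.

**Corollary 1.** *Let $1\le k(n)\le n$. The size $s(\Phi_n,k(n))$ is polynomially bounded for every family of LCNF formulas $\Phi_n$ with $n$ variables and polynomially many clauses if and only if $k(n)=O(\log n)$.*

## 5 Conclusion

We studied how far the labelled preprocessing of [5] can be improved while all MCSes are preserved. In the worst case and at polynomial cost, its rules remove a constant number of variables, a re-encoding removes logarithmically many, and no technique removes more. For 2-CNF formulas we determined the whole trade-off, up to a constant factor in the exponent.

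These are worst-case results, and we make no claim that the re-encoding is useful in practice. The degree of the polynomial in Theorem 5 is exponential in $c$, while Theorem 1 forces only a linear dependence. The polylogarithmic gap in the exponent for width $w\ge3$ and the factor $\log^2\Delta$ in Section 3.3 also remain open. Finally, the lower bounds do not apply to techniques that merge labels or use the weights to discard MCSes, such as subsumed label elimination [8]. They show that, within the LCNF framework, a better worst-case guarantee requires giving up the preservation of MCSes.

## References

1. R. P. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics* 18, 2002.
2. B. Aspvall, M. F. Plass, R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8, 1979.
3. A. Belov, M. Järvisalo, J. Marques-Silva. Formula preprocessing in MUS extraction. *TACAS*, 2013.
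4. A. Belov, J. Marques-Silva. Generalizing redundancy in propositional logic: foundations and hitting sets duality. arXiv:1207.1257, 2012.
5. A. Belov, A. Morgado, J. Marques-Silva. SAT-based preprocessing for MaxSAT. *LPAR-19*, 2013. Extended version: arXiv:1310.2298.
6. I. Ben-Eliezer, M. Krivelevich, B. Sudakov. The size Ramsey number of a directed path. *Journal of Combinatorial Theory, Series B* 102, 2012.
7. J. Berg, M. Järvisalo. Impact of SAT-based preprocessing on core-guided MaxSAT solving. *CP*, 2016.
8. J. Berg, P. Saikko, M. Järvisalo. Subsumed label elimination for maximum satisfiability. *ECAI*, 2016.
9. E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, U. Schöning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoretical Computer Science* 289, 2002.
10. N. Eén, A. Biere. Effective preprocessing in SAT through variable and clause elimination. *SAT*, 2005.
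11. G. Emdin, A. S. Kulikov, I. Mihajlin, N. Slezkin. CNF encodings of parity. arXiv:2203.01082, 2022.
12. P. Frankl, S. Gryaznov, N. Talebanfard. A variant of the VC-dimension with applications to depth-3 circuits. *ITCS*, 2022. arXiv:2111.09671.
13. T. Korhonen, J. Berg, P. Saikko, M. Järvisalo. MaxPre: an extended MaxSAT preprocessor. *SAT*, 2017.
14. A. Krapivin, B. Przybocki, B. Subercaseaux. The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.
15. C. Lee. On the size of minimal unsatisfiable formulas. *Electronic Journal of Combinatorics* 16, 2009.
16. F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
17. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
18. R. Paturi, M. E. Saks, F. Zane. Exponential lower bounds for depth three Boolean circuits. *Computational Complexity* 9, 2000.
19. T. Pitassi, R. Robere. Strongly exponential lower bounds for monotone computation. *STOC*, 2017.
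20. S. Szeider. Limits of preprocessing. *AAAI*, 2011. arXiv:1104.5566.
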